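# Stationary Points in Convex Maximization: A Necessary and Sufficient Condition for Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Φ be a real-valued continuous convex function on a Banach space with the weak Banach–Saks property, for instance a Hilbert space, a uniformly convex space or $L^1$. We show that the first-order condition for a maximum, $\partial\Phi(x)\subset N_C(x)$, has a solution in every nonempty weakly compact convex set $C$ if and only if Φ is sequentially weakly continuous. No differentiability is assumed. When Φ is Gâteaux differentiable, it follows that the variational inequality for the nonlinear operator $-\Phi'$ is solvable on all such sets exactly when this operator is pseudo-monotone.

*Keywords:* Convex maximization, stationary point, weak continuity, pseudo-monotone operator, Banach–Saks property

## 1. Introduction and notation

A convex function may have many constrained stationary points which are not maxima, not even local ones. One therefore expects stationary points to exist under much weaker hypotheses than maxima. We show that, in a large class of spaces, this expectation fails as soon as existence is required for all constraint sets.

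Let $X$ be a real Banach space with dual $X^*$, let $\Phi:X\to\mathbb R$ be continuous and convex, and let $C\subset X$ be convex. The subdifferential of Φ and the normal cone to $C$ at $x\in C$ are
$$\partial\Phi(x)=\{p\in X^*: p(y-x)\le \Phi(y)-\Phi(x)\ \ \forall y\in X\},$$
$$N_C(x)=\{p\in X^*: p(y-x)\le 0\ \ \forall y\in C\}.$$
Every local maximum $x$ of Φ on $C$ satisfies
$$\partial\Phi(x)\subset N_C(x) \tag{1}$$
(compare [13, Section 32]). We call a point $x\in C$ satisfying (1) a *stationary point of* $C$. Since the directional derivative is $\Phi'(x;d)=\max\{p(d):p\in\partial\Phi(x)\}$, relation (1) says that no feasible direction increases Φ to first order. Hiriart-Urruty [7] and Strekalovsky [14] have shown how (1) can be strengthened into a characterization of global maxima.

The existence of global maxima was studied by Ernst and Théra [5]. According to their theorem, a lower semi-continuous convex function on a reflexive space has a maximum on all nonempty bounded closed convex subsets of its domain precisely when it is sequentially weakly continuous there. Their counterexample is the closed convex hull of a weakly convergent sequence along which Φ increases. Such a set may have plenty of stationary points. If Φ is the norm of $\ell^2$, every vertex $(1-1/n)e_n$, $n\ge2$, of $\overline{\rm co}\{(1-1/n)e_n\}$ is even a strict local maximum.

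For the solvability of (1), the closest result known to us is a later theorem of the same authors [6]. It states that a linear variational inequality in a Hilbert space is solvable on all bounded closed convex sets if and only if its operator is pseudo-monotone in the sense of Brezis [1]. This settles the case of convex quadratic forms on Hilbert spaces. The general case does not reduce to it by linearization. On $\ell^2$, the function $\sum x_n^4$ is not sequentially weakly continuous, although its second derivative is compact at every point. The function $\sup|x_n|$ is not sequentially weakly continuous either, although it is locally affine on a dense open set.

We prove (Theorem 2.1) that, if $X$ has the weak Banach–Saks property, every continuous convex function which is not sequentially weakly continuous admits a nonempty weakly compact convex set without any stationary point. Thus the necessary condition (1) is solvable on all such sets only when the maximization problem itself is. The difficulty is that saddle points of every index must be removed together with the maxima, although Φ has neither smoothness nor symmetry.

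Our construction borrows three ideas. From [5] we take the use of a convex hull of points placed on varying levels of Φ. Pushing an obstruction to infinity along a ray goes back to Klee's work on fixed points [9]. The stabilization in Lemma 2.6 is that of Brunel and Sucheston [2].

We now fix the terminology. The space $X$ has the *weak Banach–Saks property* if every weakly null sequence has a subsequence whose arithmetic means converge in norm. Uniformly convex spaces [8] and $L^1$ [15] have this property. A sequence $(u_n)$ is *uniformly weakly null* if, for every $\eta>0$, there is an integer $L$ such that each $p\in X^*$ with $\|p\|\le1$ satisfies $|p(u_n)|>\eta$ for fewer than $L$ indices $n$. We shall use the following known facts.

**(F1)** In a space with the weak Banach–Saks property, every weakly null sequence has a uniformly weakly null subsequence ([4], [11]; see also [10]).

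**(F2)** Every weakly compact subset of $X$ lies in the image of the unit ball of a reflexive space under an injective bounded operator [3].

**(F3)** A continuous convex function on a reflexive space is Fréchet differentiable on a dense set. At such a point its ε-subgradients converge in norm to the derivative as $\varepsilon\to0$ (see [12]).

**(F4)** If $W\subset X$ is nonempty and weakly compact, so is $\overline{\rm co}\,W$. For $p\in X^*$, the set of maximizers of $p$ on $\overline{\rm co}\,W$ is the closed convex hull of its maximizers on $W$. This follows from the theorems of Krein, Krein–Milman and Milman.

## 2. The main result

**Theorem 2.1.** *Let $X$ be a real Banach space with the weak Banach–Saks property, and let $\Phi:X\to\mathbb R$ be continuous and convex. The following are equivalent.*

(a) *Φ is sequentially weakly continuous.*

(b) *Φ attains its supremum on every nonempty weakly compact convex set.*

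(c) *Every nonempty weakly compact convex set $C$ contains a point $x$ such that $\partial\Phi(x)\subset N_C(x)$.*

When $X$ is also reflexive, the sets in (b) and (c) are all the nonempty bounded closed convex sets.

The Eberlein–Šmulian theorem gives (a)⇒(b), and (b)⇒(c) holds because a maximum satisfies (1). By (F1), the implication (c)⇒(a) follows from the next statement, which needs no assumption on the Banach space.

**Proposition 2.2.** *Let Φ be a real-valued continuous convex function on a real Banach space $X$. Suppose that $\Phi(x_0+u_n)\not\to\Phi(x_0)$ for some $x_0\in X$ and some uniformly weakly null sequence $(u_n)$. Then some nonempty weakly compact convex subset of $X$ has no stationary point.*

Before proving it, we record a nonlinear counterpart of [6]. An operator $A:X\to X^*$ is (sequentially) *pseudo-monotone* if, whenever $x_n\to x$ weakly and $\limsup\langle Ax_n,x_n-x\rangle\le0$, one has $\liminf\langle Ax_n,x_n-y\rangle\ge\langle Ax,x-y\rangle$ for all $y\in X$.

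**Corollary 2.3.** *In the setting of Theorem 2.1, assume that Φ is Gâteaux differentiable, and put $A=-\Phi'$. The problem*
$$\text{find } x\in C \text{ such that } \langle Ax,y-x\rangle\ge0\quad\forall y\in C$$
*has a solution for every nonempty weakly compact convex set $C$ if and only if $A$ is pseudo-monotone.*

**Proof.** We check that pseudo-monotonicity is equivalent to (a). Let $x_n\to x$ weakly. By convexity,
$$\Phi(x_n)-\Phi(x)\le\langle\Phi'(x_n),x_n-x\rangle\le\Phi(2x_n-x)-\Phi(x_n).$$
The left-hand side has a nonnegative lower limit. If $A$ is pseudo-monotone, the choice $y=x$ shows that the middle term tends to $0$, so $\Phi(x_n)\to\Phi(x)$.

Conversely, under (a) the middle term tends to $0$. Moreover $\limsup\langle\Phi'(x_n),d\rangle\le(\Phi(x+td)-\Phi(x))/t$ for all $d\in X$ and $t>0$, so $\Phi'(x_n)\to\Phi'(x)$ weak\*. Hence $\langle Ax_n,x_n-y\rangle\to\langle Ax,x-y\rangle$ for all $y$. □

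The rest of the paper proves Proposition 2.2.

### 2.1. Working one level at a time

The first lemma replaces the search for a single set without stationary points by the search for a family of sets, each of which is free of stationary points on one level of Φ.

**Lemma 2.4.** *Let $r_-<r_+$, and let $(K_r)_{r_-\le r\le r_+}$ be weakly compact convex sets which decrease as $r$ increases. Suppose that they all contain a point $o$ with $\Phi(o)<r_-$, and that:*

(G1) *$K_r=\bigcap_{s<r}K_s$ for $r>r_-$, and $\Phi<r_+$ on $K_{r_+}$;*

(G2) *for each $r<r_+$ there is a sequence $s_k\downarrow0$ such that, for every $x\in K_r$, one can find $x_k\in K_{r+s_k}$ with $((x_k-x)/s_k)$ relatively norm compact;*

(G3) *for each $r<r_+$, the set $K_r$ has no stationary point $x$ with $\Phi(x)=r$;*

(G4) *$K_{r_-}$ has no stationary point $x$ with $\Phi(x)<r_-$.*

*Put $V=\bigcup_r(K_r\cap\{\Phi\le r\})$. Then $C=\overline{\rm co}\,V$ is weakly compact and has no stationary point.*

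**Proof.** Let $w_k\in K_{r_k}\cap\{\Phi\le r_k\}$. Along a subsequence, $r_k\to r$ and $w_k\to w$ weakly. By (G1) and weak lower semi-continuity, $w\in K_r\cap\{\Phi\le r\}$. Hence $V$ and $C$ are weakly compact.

Suppose that $x$ is a stationary point of $C$. Take $p\in\partial\Phi(x)$ and put $r=\max\{\Phi(x),r_-\}\le r_+$. A point $w\in V$ with $p(w)=p(x)$ satisfies $\Phi(w)\ge\Phi(x)$, and so belongs to $K_r$. By (F4), $x\in K_r$, and then $r<r_+$ by (G1). By (G3) or (G4), there are $y\in K_r$ and $q\in\partial\Phi(x)$ with $q(y-x)>0$.

If $\Phi(x)<r_-$, then $x+t(y-x)\in V$ for small $t>0$, which contradicts stationarity. Thus $\Phi(x)=r$.

Let $x_k,y_k\in K_{r+s_k}$ be given by (G2) for $x$ and $y$. For a constant $\lambda>0$ and large $k$, put
$$x'_k=x_k+\lambda s_k(y_k-x_k)\in K_{r+s_k}.$$
The sequence $((x'_k-x)/s_k)$ is relatively compact. If λ is large enough, then $\Phi(x'_k)\ge r+q(x'_k-x)\ge r+s_k$ for large $k$.

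Choose $\theta_k\in[0,1]$ such that $w_k=x_k'+\theta_k(o-x'_k)$ satisfies $\Phi(w_k)=r+s_k$. Then $w_k\in V$. Convexity and local Lipschitz continuity give
$$\theta_k(r-\Phi(o))\le\Phi(x'_k)-r=O(s_k).$$
So a subsequence of $((w_k-x)/s_k)$ converges in norm to some $d$, and $\Phi'(x;d)=1$. Take $q'\in\partial\Phi(x)$ with $q'(d)=1$. Then $q'(w_k-x)>0$ for some $k$, contradicting (1). □

The lemma is easy to apply when the sublevel sets of Φ are bounded. This case is not needed below, but it illustrates the method and requires no Banach–Saks assumption.

**Proposition 2.5.** *Let Φ be a real-valued continuous convex function with bounded sublevel sets on an infinite-dimensional reflexive space. Then some nonempty bounded closed convex set has no stationary point.*

**Proof.** After translating and adding a constant, we may assume that $\Phi(0)=0$ and that $\partial\Phi(0)$ contains some $f\ne0$. Perturbing a basic sequence slightly and changing signs, we obtain a basic sequence $(e_i)$ with $f(e_i)>0$. For $t=n+\theta$, with $n\ge1$ and $0\le\theta<1$, let
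$$Q_t=\Big\{\sum_{i\ge n}x_ie_i:\ x_i\ge0,\ \ x_n\le(1-\theta)(x_n+x_{n+1})\Big\}.$$
Put $K_r=Q_{1/(2-r)}\cap\{\Phi\le2\}$ for $1\le r<2$, $K_2=\{0\}$ and $o=0$.

Condition (G1) is clear. For (G2), transfer an amount $O(s)$ from the coordinate $x_n$ to $x_{n+1}$, then multiply by a factor $1-O(s)$ to restore $\Phi\le2$. If $x\in K_r\setminus\{0\}$ and $\Phi(x)<2$, the direction $x$ is feasible and $\Phi'(x;x)\ge\Phi(x)\ge f(x)>0$. At $0\in K_1$, the direction $e_1$ is feasible and $f(e_1)>0$. So (G3) and (G4) hold, and Lemma 2.4 applies. □

In general Φ is small on long averages of a weakly null sequence, and the sets just used are unbounded. We shall replace the cones $Q_t$ by a chain of three-dimensional cones.

### 2.2. A sequence along which subgradients are localized

Assume from now on the hypotheses of Proposition 2.2. Since Φ is weakly lower semi-continuous, we may translate, rescale and pass to a subsequence so that
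$$\Phi(0)=0,\qquad\Phi(u_n)\ge1 .$$
Multiplying the norm by a constant, we also assume that $\Phi\le1$ on the unit ball.

Let $g$ be the Minkowski gauge of $\{\Phi\le1\}$. It is sublinear and $0\le g\le\|\cdot\|$. Put
$$P=\{p\in X^*:p\le g\},\qquad\partial_\varepsilon g(x)=\{p\in P:p(x)\ge g(x)-\varepsilon\}.$$
Since $\Phi(tx)\le t\Phi(x)$ for $0\le t\le1$,
$$\Phi(x)=r>0\ \Longrightarrow\ \min\{1,r\}\le g(x)\le\max\{1,r\}. \tag{2}$$
In particular $g(u_n)\ge1$.

By (F2), $u_n=J\tilde u_n$, where $J$ is an injective bounded operator defined on a reflexive space and $(\tilde u_n)$ is bounded. Injectivity implies that $(\tilde u_n)$ is weakly null. By (F3) and homogeneity, $g\circ J$ is Fréchet differentiable at a point whose image $v$ satisfies $g(v)=1$. The second part of (F3) gives
$$p_k\in\partial_{\delta_k}g(v),\quad\delta_k\to0,\quad n_k\to\infty\ \Longrightarrow\ p_k(u_{n_k})\to0. \tag{3}$$

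We have $\Phi(v)=1$. Take $f\in\partial\Phi(v)$, so that $f(v)\ge1$, and put
$$\mu=f/f(v),\qquad\kappa=\frac1{4f(v)}\le\frac14 .$$
Then $\mu\in P$ and $\mu(v)=1$. The subgradient inequality gives
$$\mu(x)\ge1-2\kappa\ \Longrightarrow\ \Phi(x)\ge1/2. \tag{4}$$
Replace $u_n$ by $u_n-\mu(u_n)v$. This perturbation tends to zero in norm. Hence the new sequence is uniformly weakly null, satisfies (3) and $\liminf g(u_n)\ge1$, and lies in $\ker\mu$.

Given linearly independent vectors $y_i\in\ker\mu$, call $x$ *elementary* if
$$x=\mu(x)v+\sum z_iy_i,\qquad\mu(x)\ge\tfrac12,\qquad z_i\ge0,\qquad\sum z_i\le\mu(x),$$
and its support ${\rm supp}\,x=\{i:z_i>0\}$ has at most two elements.

**Lemma 2.6.** *There is a linearly independent weakly null sequence $(y_n)$ in $\ker\mu$ with the following properties.*

(i) *$g(v+sy_i+(1-s)y_j)\ge3$ whenever $i<j$ and $0\le s\le1$.*

(ii) *For every $\eta>0$ there are $\delta(\eta)>0$ and $k(\eta)\in\mathbb N$ such that the following holds. Let $x$ be elementary, let $m$ lie strictly to the left or strictly to the right of its whole support, and suppose that ${\rm supp}\,x\cup\{m\}\subset[k(\eta),\infty)$. Then $|p(y_m)|\le\eta$ for all $p\in\partial_{\delta(\eta)}g(x)$.*

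**Proof.** By Ramsey's theorem and a diagonal argument, as in [2], we may assume that for each $l$ the limit
$$\varphi(\alpha_1,\dots,\alpha_l)=\lim_{\substack{n_1<\dots<n_l\\ n_1\to\infty}}g\Big(v+\sum_i\alpha_iu_{n_i}\Big) \tag{5}$$
exists, uniformly for bounded α.

Put $M=\sup\|u_n\|$. Let $L_l$ be the integer corresponding to $\eta=1/l$ in the definition of a uniformly weakly null sequence. An average of $k$ distinct terms $u_n$ has norm at most $1/l+ML_l/k$, for every $l$. Averaging over many positions of one index in (5) and using convexity, we obtain, for $\alpha,\alpha'\ge0$,
$$\varphi(\alpha,\alpha')\ge\max\{\varphi(\alpha),\varphi(\alpha')\}\ge\max\{\alpha,\alpha'\}-\|v\|. \tag{6}$$

Put $R=2(4+\|v\|+2M)$. Choose nonzero numbers $\tau_l$ of alternating signs, decreasing so fast in absolute value that
$$\sum_lL_l|\tau_l|\le1,\qquad c_l:=2M\sum_{h>l}L_h|\tau_h|=o(|\tau_l|).$$
Define finite words of real numbers as follows. The word $\omega_0$ consists of the single entry $R$. The word $\omega_l$ is obtained by adding $L_l$ entries equal to $\tau_l$ at each end of $\omega_{l-1}$.

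Let $y_1,y_2,\dots$ be linear combinations of successive disjoint blocks of $(u_n)$, with coefficients $\omega_1,\omega_2,\dots$. The absolute values of the coefficients of each $y_n$ sum to at most $R+2$, so $(y_n)$ is weakly null. Each $y_n$ is within $2M$ of its central term, so (6) gives (i) for all large $i<j$. In particular $\|y_n\|\ge2$ for large $n$. We may therefore pass to a linearly independent subsequence satisfying (i).

Suppose that (ii) fails for some η. Dividing the offending points by their μ-values and passing to a subsequence, we obtain
$$x_k=v+sy_{i_k}+ty_{j_k},\qquad p_k\in\partial_{o(1)}g(x_k),\qquad|p_k(y_{m_k})|>\eta .$$
Here $s,t\ge0$ and $s+t\le1$; we have replaced the coefficients by their limits, which only changes the term $o(1)$. All the indices involved tend to infinity, and $m_k$ lies on a fixed side of the support of $x_k$. The two sides are treated alike, so suppose that it lies to the right.

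Some term $u_{\nu_k}$ of $y_{m_k}$ satisfies $|p_k(u_{\nu_k})|\ge\gamma:=\eta/(R+2)$, and we may assume that $p_k(u_{\nu_k})$ has constant sign. By (3), $s$ and $t$ are not both zero. After relabelling, $t>0$ and $y_{j_k}$ is the rightmost block occurring in $x_k$.

Fix $l$ such that $\tau_l$ has the sign of $p_k(u_{\nu_k})$. For large $k$, let $x'_k$ be obtained from $x_k$ by truncating each block to its central word $\omega_l$. Then $\|x_k-x'_k\|\le c_l$. The last $L_l$ terms of $x_k'$ all have coefficient $t\tau_l$, and one of them, say $u$, satisfies $|p_k(u)|\le1/l$. Put
$$x''_k=x'_k+t\tau_l(u_{\nu_k}-u).$$
The vectors $x'_k$ and $x''_k$ have the same ordered list of nonzero coefficients. Hence $g(x_k'')-g(x_k')\to0$ by (5), and
$$t|\tau_l|(\gamma-1/l)\le p_k(x''_k-x'_k)\le g(x''_k)-g(x'_k)+2c_l+o(1).$$
Thus $t|\tau_l|(\gamma-1/l)\le2c_l$ for arbitrarily large $l$. This contradicts $c_l=o(|\tau_l|)$. □

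We now fix the constants
$$\beta=\kappa/4,\qquad a=\min\{\beta,\delta(\beta/2)\},\qquad\sigma_1=\min\{a/8,\delta(a/8)/2\},$$
and, recursively for $j\ge1$,
$$\eta_j=\sigma_j/12,\qquad\varepsilon_j=\min\{\eta_j,\delta(\eta_j)/2\},\qquad\sigma_{j+1}=\varepsilon_j .$$
Pass to a subsequence of $(y_n)$ whose $j$-th term has original index at least $k(\beta/2)$, $k(a/8)$ and $k(\eta_j)$. Let $T_n$ be the convex cone generated by $v,y_n,y_{n+1}$, and let $S_n$ be the one generated by $v,y_n$.

For every elementary $x\in\bigcup_nT_n$ and every $m\notin{\rm supp}\,x$, Lemma 2.6 gives
$$p\in\partial_{2\sigma_1}g(x)\ \Longrightarrow\ |p(y_m)|\le a/8, \tag{7}$$
$$p\in\partial_{2\varepsilon_j}g(x),\quad{\rm supp}\,x\cup\{m\}\subset[j,\infty)\ \Longrightarrow\ |p(y_m)|\le\eta_j. \tag{8}$$
It also gives
$$p\in P,\quad p(v)\ge1-a\ \Longrightarrow\ |p(y_m)|\le\beta/2\quad\forall m. \tag{9}$$

### 2.3. The family $(K_r)$

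We identify a sequence $b=(b_0;b_1,b_2,\dots)$ with the linear form on ${\rm span}\{v,y_1,y_2,\dots\}$ given by $b(v)=b_0$ and $b(y_i)=b_i$. All the forms used below satisfy $b_0\le1+a$ and $|b_i|\le\beta$ for $i\ge1$.

For $F=T_n$ or $F=S_n$, and $0\le h\le\sigma_1$, define the *piece*
$$F[b,h]=\{x\in F:\ \mu(x)\ge1-\kappa,\ \ b(x)\le1,\ \ g(x)\le1+h\}.$$
A point $x$ of a piece satisfies $3/4\le\mu(x)\le g(x)<2<3\mu(x)$. Hence $g<3$ on the segment from $v$ to $x/\mu(x)$, and Lemma 2.6(i) forces $\sum z_i<\mu(x)$. So the pieces are compact convex sets of elementary points, and on them
$$b(x)\le(1+\kappa/2)\,\mu(x). \tag{10}$$
Since $(1-a/2)(1+\sigma_1)<1$, we also have
$$F[b,h]=F[0,h]\quad\text{if } b_0=1-a \text{ and } b_i\le a/2\text{ for each generator } y_i\text{ of } F. \tag{11}$$

For $j\ge1$, define $b^j$ by
$$b^j_0=1-a,\qquad b^j_i=-\beta\ \ (1\le i\le j),\qquad b^j_{j+1}=a/2,\qquad b^j_i=\beta\ \ (i\ge j+2).$$
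Let $b^0$ agree with $b^1$ except that $b^0_0=1+a$. Put
$$E=[0,v]\cup\bigcup_{n}T_n[0,0],\qquad U_j^n(b)=\bigcup_{m\ge n}\big(T_m[b,\varepsilon_j]\cup S_m[b,\sigma_j]\big),\qquad U_j(b)=U^j_j(b).$$

Let $r_\pm=1\pm\varepsilon_1$. We define sets $W_r$ which grow as $r$ decreases from $r_+$ to $r_-$.

The following picture may help. The cones $T_n$ form a fan around $v$, with spokes $S_n$. On the surface $g=1$, the constraint $b\le1$ cuts a gap between $v$ and an outer ribbon of the fan. The ribbon first comes in from infinity, then reaches $v$, and then the gap is filled one cone at a time. The spokes are made thicker than the cones in order to prevent a supporting hyperplane from touching two different cones.

Every parameter below is an affine function of $r$ while it varies.

**Phase I: $1+\frac34\varepsilon_1\le r<r_+$.** Here $b=b^0$. Choose $r_1=1+\frac34\varepsilon_1<r_2<\cdots$ tending to $r_+$. For $r\in[r_n,r_{n+1}]$, let $W_r$ be the union of $E$, $[0,v/b_0]$, $U_1^{n+1}(b)$ and the truncated piece
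$$T_n[b,\varepsilon_1]\cap\{z_n\le\theta(z_n+z_{n+1})\}. \tag{12}$$
As $r$ decreases through the upper half of the interval, θ increases from $0$ to $1$. On the lower half we keep $\theta=1$ and add the piece $S_n[b,h]$, with $h$ increasing from $\varepsilon_1$ to $\sigma_1$.

**Phase II: $1+\varepsilon_2\le r\le1+\frac34\varepsilon_1$.** Put
$$W_r=E\cup[0,v/b_0]\cup U_1(b).$$
The form $b$ moves from $b^0$ to $b^1$, which it reaches at $r=1+\varepsilon_1/2$. It then stays fixed.

**Phase III$_j$, $j\ge2$: $1+\varepsilon_{j+1}\le r<1+\varepsilon_j$.** Put
$$W_r=E\cup[0,v/(1-a)]\cup\bigcup_{i<j}U_i(b^i)\cup U_j(b).$$
The form $b$ starts from $b^{j-1}$. First $b_j$ decreases from $a/2$ to $-\beta$, and then $b_{j+1}$ decreases from β to $a/2$. The form reaches $b^j$ at $r=1+\varepsilon_j/2$ and then stays fixed. No jump occurs at the start of this phase, since $U_j(b^{j-1})\subset U_{j-1}(b^{j-1})$.

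**Phase IV: $r_-\le r\le1$.** Let $h:[0,\varepsilon_1]\to[0,\sigma_1]$ satisfy $h(0)=0$ and $h(\varepsilon_{j+1})=\sigma_j$ for $j\ge1$. Let it be affine between consecutive points $\varepsilon_j$ and constant on $[\varepsilon_2,\varepsilon_1]$. Put
$$W_r=E\cup[0,v/(1-a)]\cup\bigcup_{i\ge1}U_i(b^i)\cup\bigcup_nS_n[0,h(1-r)].$$

For $1-\varepsilon_2\le r<r_+$, set $D_r=\overline{\rm co}\,W_r$. For $r_-\le r\le1-\varepsilon_2$, where $W_r$ is constant, set
$$D_r=\{\rho x'+tv:\ x'\in\overline{\rm co}\,W_r,\ \ \rho,t\ge0,\ \ \rho\le1+\lambda t\}. \tag{13}$$
Here λ increases from $-1$ to $\Lambda=2\|v\|+1$ as $r$ decreases from $1-\varepsilon_2$ to $r_-$. The set (13) is convex. For $\lambda=-1$ it equals $\overline{\rm co}\,W_r$, because $0,v\in W_r$.

Finally, let
$$H=\{x:1-2\kappa\le\mu(x)\le2\},\qquad K_r=D_r\cap H\ \ (r<r_+),\qquad K_{r_+}=\bigcap_{r<r_+}K_r .$$
These convex sets decrease as $r$ increases. They all contain $o=(1-\kappa/2)v$, and $\Phi(o)\le1-\kappa/2<r_-$.

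**Lemma 2.7.** *The sets $K_r$ are weakly compact and satisfy* (G1) *and* (G2).

**Proof.** *Compactness.* For each $n$, only finitely many pieces of $W_r$ are built on $T_n$ or $S_n$. So a sequence in $W_r$ either has a subsequence converging in $W_r$, or has a subsequence $(w_k)$ taken from pieces whose indices tend to infinity. In the latter case we may assume that $\mu(w_k)\to t$, and then $w_k\to tv$ weakly.

In Phases I and II we have $t\le\max\{1,1/b_0\}$, because $b_i>0$ for $i\ge2$. In the later phases, $t\le1+\sigma_1\le1/(1-a)$. In both cases $tv\in W_r$. Hence $W_r$ and $\overline{\rm co}\,W_r$ are weakly compact. In (13), membership in $H$ forces $t\le2$, and so bounds ρ. Therefore every $K_r$ is weakly compact.

*Dependence on $r$.* The point $o$ satisfies the three inequalities defining any piece with a margin of at least $\kappa/4$. Consequently, if $h$ and the coefficients of $b$ change by at most a small number $s$, the homothety
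$$x\mapsto(1-\vartheta)x+\vartheta o,\qquad\vartheta=16s/\kappa, \tag{14}$$
maps the old piece into the new one. The same is true of the segment $[0,v/b_0]$. The homothety also maps every convex set containing $o$ into itself.

It handles a decrease of λ by $s$ as well. Indeed, for $x=\rho x'+tv\in H$ as in (13), the image of $x$ is $\rho'x''+t'v$, where $x''\in[x',v]$, $t'=(1-\vartheta)t\le2$, and
$$\rho'=(1-\vartheta)\rho+\vartheta(1-\kappa/2)\le1+\lambda t'-\vartheta\kappa/2\le1+(\lambda-s)t'.$$

When θ decreases by $s$ in (12), only one piece changes. Write $x$ as a convex combination of a point $w$ of that piece and a point of the closed convex hull of the unchanged part. Transfer an amount at most $2s$ from the coordinate $z_n$ of $w$ to $z_{n+1}$, so as to satisfy the new constraint. This leaves μ unchanged and changes $b(w)$ and $g(w)$ by $O(s)$. A homothety with centre $o$ and $\vartheta=O(s)$ then brings the modified point into the new set.

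Near any $r\ne1$ with $r<r_+$, the parameters are Lipschitz functions of $r$. The displacements just described have size $O(s)$, uniformly in $x$, and for fixed $x$ they lie in a fixed finite-dimensional space. This proves (G2) and the intersection property in (G1) at such an $r$.

At $r=1$, take $s_j=\varepsilon_j/2$. Every point of $W_1\setminus W_{1+s_j}$ lies in some $T_n[0,\sigma_{j+1}]$, and $\sigma_{j+1}=2s_j$. So (14), with $s=2s_j$, maps these points into $E$, and hence maps $K_1$ into $K_{1+s_j}$. This is (G2). Likewise, for $r<1$ close to $1$, the homothety with $s=h(1-r)$ maps $K_r$ into $K_1$. Hence $\bigcap_{r<1}K_r=K_1$.

*The top level.* Let $q\in P$, $n\ge2$ and $r\ge r_n$. On $E$ we have $q\le1$. The other points of $W_r$ have $\mu\le1$ and support in $[n,\infty)$. So $q\le1+\sup_{m\ge n}|q(y_m)|$ on $K_r$. Letting $n\to\infty$, we find $g\le1$ on $K_{r_+}$, that is, $\Phi\le1<r_+$ there. □

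### 2.4. Supporting hyperplanes

The next lemma is the key step. It shows that a hyperplane bounding both $W_r$ and $\{\Phi\le r\}$ can touch $W_r$ in only one of the cones $T_n$.

**Lemma 2.8.** *Let $r_-\le r<r_+$, and let $p\in X^*$ satisfy $p\le1$ on $W_r\cup\{\Phi\le r\}$. Then the set $Z=\{w\in W_r:p(w)=1\}$ is contained in a single cone $T_n$, and $\mu\ge1-\kappa$ on $Z$. If $r>1$, then $Z\cap E=\emptyset$.*

**Proof.** If $r>1$, then $E\subset\{\Phi\le1\}\subset{\rm int}\{\Phi\le r\}$, which gives the last assertion.

Put $\Delta=\max\{1-r,0\}\le\varepsilon_1$. Then $(1-\Delta)p\in P$, and
$$w\in Z,\quad g(w)\le1+h\ \Longrightarrow\ (1-\Delta)p\in\partial_{h+\Delta}g(w). \tag{15}$$
If $tv\in Z$, then $t\ge1-\Delta\ge1-\kappa$. All other points of $Z$ lie in pieces, so $\mu\ge1-\kappa$ on $Z$.

*Step 1: any two nonempty supports of points of $Z$ meet.* Otherwise there are $w,w'\in Z$ with nonempty supports such that ${\rm supp}\,w$ lies strictly to the left of ${\rm supp}\,w'$. By (15) and (7), applied at $w$, we have $p(y_m)\le a/4$ for $m\in{\rm supp}\,w'$.

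In Phases I and II, such an index $m$ is at least $2$, so $b_m\ge a/2$. Since $p(v)\le b_0$ and $w'\notin E$, we get $p(w')<b(w')\le1$. In the later phases $p(v)\le1-a$, and
$$p(w')\le(1-3a/4)\mu(w')\le(1-3a/4)(1+\sigma_1)<1 .$$
Both conclusions contradict $w'\in Z$.

Every nonempty support is a singleton or a pair of consecutive integers. After Step 1, it therefore suffices to prove the following.

*Step 2: there are no $w,w'\in Z$ with supports $\{n-1,n\}$ and $\{n,n+1\}$.* Suppose that such points exist. Then $w$ belongs to a piece of $W_r$ of the form $T_{n-1}[\,\cdot\,,\varepsilon_i]$, possibly truncated, with $i\le n-1$. Similarly, $w'$ belongs to a piece $T_n[\,\cdot\,,\varepsilon_{i'}]$ with $i'\le n$. Points of $E$ are no exception: they can occur only when $r\le1$, and $T_k[0,0]\subset T_k[b^k,\varepsilon_k]$ by (11).

Let $l$ be the largest integer $l\le\min\{i,i'\}$ such that $\Delta\le\varepsilon_l$, and write $\eta=\eta_l$. Both points satisfy $g\le1+\varepsilon_l$. By (15) and (8), applied at $w'$ and at $w$,
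$$|p(y_{n-1})|\le2\eta,\qquad|p(y_{n+1})|\le2\eta. \tag{16}$$

We claim that we can choose $(u,m)=(w,n-1)$ or $(u,m)=(w',n+1)$, and a form $c$, such that
$$S_n[c,\sigma_l]\subset W_r,\qquad\text{and either } c=0,\ \text{ or }\ c(u)\le1\text{ and }c_m\ge a/2. \tag{17}$$
There are three cases.

- If $l<\min\{i,i'\}$, then $\Delta>\varepsilon_{l+1}$, so $h(\Delta)\ge\sigma_l$. Take $c=0$ and either point.
- If $l=i'$, take $u=w'$, and let $b$ be the form defining its piece. Then $S_n[b,\sigma_l]\subset W_r$; in Phase I this holds because $w\notin E$ has a nonzero coordinate of index $n-1$. If $b_{n+1}\ge a/2$, take $c=b$. Otherwise $b_n=-\beta$ and $b_0=1-a$, and (11) allows us to take $c=0$.
- If $l=i<i'$, take $u=w$. Its piece is defined by $b^i$, and $S_n[b^i,\sigma_l]\subset W_r$. If $n-1>i$, take $c=b^i$. If $n-1=i$, then $b^i_n=a/2$, and (11) allows us to take $c=0$.

Let $z\in(0,2]$ be the coefficient of $y_m$ in $u$. Put
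$$u'=u-zy_m,\qquad u''=(1+4\eta z)u'\in S_n .$$
Applying (8) to a subgradient of $g$ at the elementary point $u'$, we get $g(u')\le g(u)+\eta z\le1+3\eta$. Hence
$$g(u'')\le(1+8\eta)(1+3\eta)\le1+12\eta=1+\sigma_l .$$
Also $\mu(u'')\ge1-\kappa$. If $c\ne0$, then $c(u'')\le(1+4\eta z)(1-az/2)\le1$, since $4\eta\le a/2$. So $u''\in W_r$ by (17). But (16) gives
$$p(u'')\ge(1+4\eta z)(1-2\eta z)>1,$$
which contradicts $p\le1$ on $W_r$. □

### 2.5. Proof of Proposition 2.2

By Lemmas 2.4 and 2.7, it remains to verify (G3) and (G4).

**Verification of (G3).** Let $r<r_+$, and suppose that $x$ is a stationary point of $K_r$ with $\Phi(x)=r$. A subgradient of Φ at $x$ takes a value at least $r>0$ at $x$. Normalizing it, we obtain $p\in X^*$ such that $p(x)=1$ and $p\le1$ on $K_r\cup\{\Phi\le r\}$.

The inequality $(1-\kappa)g\le(1+\sigma_1)\mu$ holds on $W_r$, and hence on $D_r$ by sublinearity. Together with (2) and $\mu\le g$, it gives
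$$1-2\kappa<\frac{(1-\kappa)(1-\varepsilon_1)}{1+\sigma_1}\le\mu(x)<2 .$$
Thus $x$ is interior to $H$, and $p\le1$ on the whole convex set $D_r$. Let $Z\subset T_n$ be as in Lemma 2.8.

*Case 1: $r\le1$.* We first show that
$$x\in T_n,\qquad\mu(x)\ge1-\kappa. \tag{18}$$
If $r\ge1-\varepsilon_2$, this holds because $x\in\overline{\rm co}\,Z$ by (F4).

Otherwise write $x=\rho x'+tv$ as in (13). If $\rho=0$, then $t=g(x)\ge r$, and (18) is clear. If $\rho>0$, then $\rho=1+\lambda t$, for otherwise a multiple of $x$ by a factor greater than $1$ would lie in $D_r$.

In this situation $p(x')=1$. This is obvious if $t=0$. If $t>0$, the affine function $\tau\mapsto p((1+\lambda\tau)x'+\tau v)$ has a local maximum at $t$, so it is constantly equal to $1$. Therefore $x'\in\overline{\rm co}\,Z$. As $\rho+t=1+(\lambda+1)t\ge1$, relation (18) follows.

Since $g(x)\le1$, relations (18) and (11) give
$$(1+\varepsilon_n)x\in T_n[0,\varepsilon_n]=T_n[b^n,\varepsilon_n]\subset W_r .$$
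This contradicts $p\le1$ on $W_r$.

*Case 2: $r>1$.* Here $p\in P$ and $x\in\overline{\rm co}\,Z$. Let $j$ satisfy $1+\varepsilon_{j+1}\le r<1+\varepsilon_j$, and let $b$ be the current form at level $r$. The coefficients of $b$ do not exceed those of the forms used at higher levels, and $Z\cap E=\emptyset$. So $b\le1$ on $Z$. Moreover $g(x)\le r<1+\varepsilon_j$ by (2). Consequently $x\in T_n[b,\varepsilon_j]$.

In Phases II and III$_j$ we have
$$T_k[b,\varepsilon_j]\subset W_r\qquad\text{for every }k. \tag{19}$$
For $k\ge j$ this holds by definition, and for $k<j$ it follows from $T_k[0,\varepsilon_k]=T_k[b^k,\varepsilon_k]$. In Phase I we may take $n$ at least equal to the index of the truncated piece (12). If $n$ equals that index, every point of $Z$ satisfies the additional constraint in (12), and so does $x$.

In all phases, then, $x$ lies in a subset of $W_r$ of the form
$$\{w\in Q:\ \mu(w)\ge1-\kappa,\ \ b(w)\le1,\ \ g(w)\le1+\varepsilon_j\},$$
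where the cone $Q$ is $T_n$ or its truncation.

We must have $b(x)=1$, since otherwise $x$ could be multiplied by a factor greater than $1$ within this set. Then $\mu(x)>1-\kappa$ by (10). If $x+td\in Q$ for small $t>0$, the point $(x+td)/b(x+td)$ therefore belongs to $W_r$ for small $t$, and so
$$p(d)\le b(d). \tag{20}$$
Taking $d=\pm v$ gives $p(v)=b_0$. In Phase I this is impossible, since $p(v)\le g(v)=1<1+a$.

In the other phases $p(v)=b_0\ge1-a$, so (9) yields
$$|p(y_i)|\le\beta/2\qquad\forall i. \tag{21}$$
Let $m$ be the first index $i\ge1$ with $b_i>-\beta$. By construction, $m\ge2$, $b_{m-1}=-\beta$, and $|b_i|=\beta$ for all $i\ge1$ other than $m$.

For $i\in{\rm supp}\,x$, relation (20) with $d=\pm y_i$ gives $p(y_i)=b_i$. By (21), ${\rm supp}\,x\subset\{m\}$. Thus $x\in T_{m-1}$, and by (19) we may apply (20) with $Q=T_{m-1}$ and $d=y_{m-1}$. This gives $p(y_{m-1})\le-\beta$, contradicting (21). Condition (G3) is proved.

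**Verification of (G4).** Let $x\in K_{r_-}$ with $\Phi(x)<r_-$. By (4), $\Phi(x)\ge1/2$. So a positive multiple $p$ of a subgradient of Φ at $x$ satisfies $p(x)=1$, and $p\le1$ on $\{\Phi\le1/2\}$. This last set contains the ball of radius $1/2$, so $\|p\|\le2$.

Put $d=v+\Lambda x$. Then $p(d)\ge\Lambda-2\|v\|>0$. Write $x=\rho x'+tv$ as in (13), with $\lambda=\Lambda$. For $s>0$,
$$x+sd=(1+\Lambda s)\rho\,x'+\big((1+\Lambda s)t+s\big)v,$$
and
$$(1+\Lambda s)\rho\le(1+\Lambda s)(1+\Lambda t)=1+\Lambda\big((1+\Lambda s)t+s\big).$$
So $x+sd\in D_{r_-}$. Since $\mu(d)>0$ and $\mu(x)\le g(x)\le1$, we also have $x+sd\in H$ for small $s$. Thus $d$ is a feasible direction with $p(d)>0$, and $x$ is not stationary.

Lemma 2.4 now provides a nonempty weakly compact convex set without stationary points. This proves Proposition 2.2, and with it Theorem 2.1. □

**Remark 2.9.** Two questions are left open.

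First, we do not know whether Theorem 2.1 holds in every reflexive space. In such a space, Propositions 2.2 and 2.5 give the conclusion when Φ is discontinuous along a uniformly weakly convergent sequence, or when its sublevel sets are bounded.

Second, for nondifferentiable Φ our results concern condition (1). We make no claim about the weaker condition $\partial\Phi(x)\cap N_C(x)\ne\emptyset$. The two conditions coincide when Φ is Gâteaux differentiable.
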